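# No Link-Dependent Regularization of Sublinear Order Can Repair the Worst-Case Mean-Field Inference of Ising and Potts Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field (MF) inference of interaction networks is improved by large pseudo-counts and penalties, and it has been proposed to improve it further by computing one regularization strength per link from the correlations. We determine the worst-case limit of this program for perfect sampling. An inference scheme has *order* $k$ if it acts on the one- and two-spin frequencies through entrywise functions and sums over sites, with at most $k$ site indices at a time. Regularized MF, including the proposed link-dependent versions, has order 3, and exact inference on $N$ spins has order at most $N$. For every $\varepsilon>0$ we construct arbitrarily large Ising models, with degrees, fields and couplings bounded in terms of $\varepsilon$, on which every scheme of order up to $\kappa(\varepsilon)N$ fails almost completely. It recovers at most a fraction $\varepsilon$ of the links, and its squared error is at least $1-\varepsilon$ times that of setting all couplings to zero. No complexity assumption is used, and the result extends to Potts models with any number of symbols. The same networks can be learned efficiently from $O(\log N)$ full configurations.

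## I. Introduction

Ising and Potts models are widely used to extract direct interactions from correlated data, such as neural recordings [1] and protein sequence alignments [2]. The one- and two-spin frequencies determine the couplings uniquely, but the exact inversion is costly. The MF approximation replaces it with the inversion of the correlation matrix.

Barton, Cocco, De Leonardis and Monasson [3] argued that MF inference needs strong regularization even with perfect sampling, because regularization offsets the bias of the approximation. From the $1/m$ expansion of the $O(m)$ model they derived pseudo-counts and $L_2$ penalties that vary from link to link, and they asked whether such penalties could improve inference. Their formulas mix matrix products and inverses with entrywise operations. One may continue in the same way, with higher terms of the expansion, iterated corrections, or clusters of spins. How far can this go?

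Existing results do not settle the question. Bento and Montanari [4] proved the failure of particular reconstruction algorithms at strong coupling. Montanari [5] and Bresler, Gamarnik and Shah [6] showed that no polynomial-time algorithm computes parameters accurately from sufficient statistics unless $\mathrm{NP}=\mathrm{RP}$. Their instances have unknown fields on a known graph, so a useful ranking of the links is not excluded. The unconditional bound for statistical algorithms in [7] is polynomial in $N$ at fixed degree. On the positive side, consider networks with bounded degrees and parameters, whose nonzero couplings are bounded away from zero. They can be learned efficiently from $O(\log N)$ configurations [8], and also from correlations among a sufficiently large fixed number of spins [9].

Here we show that on some of these easily learned networks, the whole family of corrections to MF is almost useless. This remains true if the corrections involve a small constant fraction of all the spins at once, and if their parameters are tuned with knowledge of the true model. We know of no earlier unconditional bound of this kind for the inverse Ising problem.

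Several tools are borrowed. Our notion of order is that of counting logic and the Weisfeiler–Leman hierarchy, whose limits were established with parity constraints by Cai, Fürer and Immerman [10]; see also [11]. We use the local consistency of expanding parity systems [12], the linearity test [13], its random sparsification [14], and the energy barriers of expander codes [15]. The new difficulty is that the input is not a graph of our choosing. It is the dense correlation matrix of a model at positive temperature, and an arbitrarily small difference between two entries can reveal a link. We need exact ties, for almost all links at once, with bounded couplings.

Section II defines the schemes and states the theorem. Section III solves a four-site example. The large networks are constructed in Section IV and analyzed in Section V. Section VI discusses the scope of the result.

## II. Reminder on mean-field inference and its refinements

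### A. Order of an inference scheme

The spins $\sigma_i\in\{0,1\}$ have probability proportional to $\exp(\sum_ih_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j)$. A *link* is a pair with $J_{ij}\neq0$. The data are the exact frequencies $p_{ij}=\langle\sigma_i\sigma_j\rangle$, including $p_{ii}=\langle\sigma_i\rangle$. With $c_{ij}=p_{ij}-p_{ii}p_{jj}$, MF inference returns $-(c^{-1})_{ij}$.

For given data and $k\ge2$, let $\mathcal A_k$ be the smallest set of real arrays $T(i_1,\dots,i_k)$ that contains $p_{i_1i_2}$ and $\delta_{i_1i_2}$ and is closed under three operations:

- **(a)** substituting indices, giving $T(i_{f(1)},\dots,i_{f(k)})$ for any map $f$ of $\{1,\dots,k\}$ into itself;
- **(b)** applying any function $F(T_1,\dots,T_l)$ entrywise to finitely many arrays;
- **(c)** summing over an index, giving $\sum_jT(i_1,\dots,i_{k-1},j)$.

A matrix $X$ has *order $k$* if the array $X_{i_1i_2}$ lies in $\mathcal A_k$. A scheme has order $k$ if its output does.

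There is no limit on the number of operations. The functions $F$ may be discontinuous, and may be chosen after seeing the true model. What a scheme cannot do is address a spin by its label. Some such restriction is needed, since the true couplings could otherwise be written directly into the output.

### B. The usual schemes have low order

Let $k\ge3$. Matrices of order $k$ are closed under transposition, products and entrywise functions. They are also closed under inversion, since $X^{-1}$ is a polynomial in $X$. Hence MF with a pseudo-count has order 3. So do the link-dependent strengths of [3], for example

$$\gamma_{ij}=-\frac{(c\,G\,c)_{ij}}{m\,(c^{-1})_{ij}},\qquad G=(c\circ c)^{-1}\circ c ,$$

where $\circ$ is the entrywise product. Penalized likelihoods do not raise the order either.

**Proposition 1.** *Let $c'$ and $\gamma$ be symmetric matrices of order $k\ge3$, and let $\phi(\gamma,x)$ be convex in $x$. If*

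$$\log\det X-\operatorname{tr}(c'X)-\sum_{i,j}\phi(\gamma_{ij},X_{ij})$$

*attains its maximum over positive definite $X$, then the maximizer has order $k$.*

*Proof.* Call two ordered pairs of sites equivalent if every matrix of order $k$ takes the same value on both. By (b), the matrices of order $k$ are exactly those constant on each class. The orthogonal projection onto this space averages over classes and commutes with transposition.

Let $Y$ be the projection of the maximizer $X$. Each spectral projector $\Pi$ of $Y$ is a polynomial in $Y$, so $\operatorname{tr}(\Pi Y)=\operatorname{tr}(\Pi X)>0$. Thus $Y$ is positive definite. By concavity, and because $Y^{-1}$ has order $k$,

$$\log\det X\le\log\det Y+\operatorname{tr}\big(Y^{-1}(X-Y)\big)=\log\det Y .$$

Also $\operatorname{tr}(c'X)=\operatorname{tr}(c'Y)$, and averaging does not increase the penalty. The objective is strictly concave, so $X=Y$. ∎

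This covers link-dependent $L_1$ and $L_2$ penalties. The closed-form TAP and Bethe formulas [16] and the resummed Sessak–Monasson formula [17] have order 3 as well. Any sum of diagrams with at most $k$ vertices, whose lines are matrices of order $k$, has order $k$. The same holds for cluster expansions [18] limited to $k$ spins, when each cluster is selected and evaluated from its own data.

### C. Main result

We use two of the performance measures of [3]. One is the squared error on the couplings. The other is the fraction $R$ of the $n_{\rm NZ}$ true links found among the $n_{\rm NZ}$ pairs with largest $|J^{\rm inf}_{ij}|$. Ties are broken uniformly at random, and $R$ is averaged over this choice.

**Theorem.** *For every $\varepsilon\in(0,1)$ there are constants $\Delta,\Lambda,\kappa>0$ with the following property. For infinitely many $N$ there is an Ising model on $N$ spins, with degrees at most $\Delta$, fields $|h_i|\le\Lambda$, and $1\le|J_{ij}|\le\Lambda$ on all links, such that every symmetric matrix $J^{\rm inf}$ of order $k\le\kappa N$ in the exact data satisfies*

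$$R\le\varepsilon,\qquad \sum_{i<j}\big(J^{\rm inf}_{ij}-J_{ij}\big)^2\ge(1-\varepsilon)\sum_{i<j}J_{ij}^2>0 . \tag{1}$$

The factor $1-\varepsilon$ cannot be replaced by a number above one, as $J^{\rm inf}=0$ shows.

The range of $k$ is optimal up to the constant $\kappa$, because the true matrix $J$ always has order $N$. Indeed, consider the permutations $\pi$ of the sites that preserve the data. They preserve $J$, since the data determine it. The indicator that $a\mapsto i_a$ is such a permutation belongs to $\mathcal A_N$. Summing out all indices but $i_a,i_b$ counts the $\pi$ with $\pi(a)=i$ and $\pi(b)=j$. Weighting these counts by $J_{ab}$ and adding gives a positive constant times $J_{ij}$.

## III. A parity that regularization cannot see: a toy-model analysis

A small Potts model shows the nature of the obstacle. This section is not needed for the proof of the theorem.

Take four sites and all six pairs $e$. The four symbols at site $i$ are the triples of signs $(x_{i,e})_{e\ni i}$ with product $+1$. For $e=ij$ put $y_e=x_{i,e}x_{j,e}$, and give a configuration the weight $\exp\sum_eJ_ey_e$. The coupling matrix of $e$ is in the zero-sum gauge and has Frobenius norm $4|J_e|$.

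Reversing both signs on each side of a triangle is a symmetry. Every pair lies in a triangle, and for two distinct pairs some triangle contains exactly one of them. Therefore all symbols have frequency $1/4$, and the only correlations between distinct signs are $\mu_e=\langle y_e\rangle$. In this basis the correlation matrix is a direct sum of six $2\times2$ blocks. MF with pseudo-counts $\alpha_e$ thus reduces to the two-spin formula of [3]:

$$J^{PC}_e=\frac{(1-\alpha_e)\mu_e}{1-(1-\alpha_e)^2\mu_e^2}. \tag{2}$$

**Proposition 2.** *There are two such models, one with $J_{12}=0$ and one with $|J_{12}|$ as large as desired, for which any common choice of the six pseudo-counts gives identical inferred Frobenius norms. Their data on any three sites agree up to renaming symbols.*

*Proof.* Under the uniform measure, $y$ is uniform on the sign vectors with product $+1$. In the first model take $J_{12}=0$ and $\tanh J_e=t\in(0,1)$ elsewhere. The five other $y_e$ are then independent with mean $t$, and $\mu_{12}=t^5$.

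For the second model we require the same data, except that $\mu_{12}=-t^5$. Reverse the signs of $y_{12}$ and $J_{12}$, and call the new variables $\tilde y,\tilde J$. The set $O=\{e:\tilde y_e=-1\}$ has odd size. It must contain $e$ with probability $\pi_e=(1-|\mu_e|)/2$, so its mean size is $\nu=(6-5t-t^5)/2$.

Let $t$ increase to the root $t_*\simeq0.752$ of $t^5+5t=4$, so that $\zeta=(\nu-1)/2$ decreases to $0$. Give total weight $\zeta$ to the uniform law on odd sets, and additional weight $\pi_e-\zeta/2$ to each singleton $\{e\}$. Near $t_*$ this is a strictly positive probability law with the required means. Hence finite couplings with these means exist [19].

In the model with these couplings, $\Pr(|O|\ge3)\le\zeta\to0$, and each singleton has a positive limiting probability. Comparing singletons shows that the differences $\tilde J_e-\tilde J_f$ stay bounded. Comparing triples with singletons gives $\tilde J_e+\tilde J_f\to\infty$. Thus $|J_{12}|\to\infty$.

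By (2), the two models have the same inferred norms. On three sites including 1 and 2, their data are exchanged by reversing $x_{1,12}$ and $x_{1,1j}$, where $j$ is the omitted site. On other triples the data are equal. ∎

The two data sets differ only in the sign of $\prod_e\mu_e$, yet that sign decides whether a link is absent or very strong. We now make almost all links of a large network depend on parities of extensive size.

## IV. Construction of large systems

The model has two parts. A *backbone* orders at low temperature around the words of a linear code. *Probe* spins read the backbone and thereby acquire indirect correlations. We then add direct couplings between probes, tuned so that coupled and uncoupled pairs have exactly the same statistics.

Fix $Q=2^d\ge2/\varepsilon$ and let $A=\mathbb F_2^d$. The size parameter $n=2^r$ is taken large after all constants have been chosen.

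### A. A sparse system of parity checks

Let $V=\mathbb F_2^2\times\mathbb F_2^r$ and $V_0=\{0\}\times\mathbb F_2^r$. The set of *points* $S=V\setminus V_0$ consists of three cosets $S_1,S_2,S_3$ of size $n$. A *line* is a triple of points with sum zero, and has one point in each coset. There are $n^2$ lines, $n$ through each point, and at most one through two given points.

A *codeword* is a linear map $z:V\to A$. Distinct codewords differ on at least half of $V$, hence on at least $n$ points of $S$. A map $x:S\to A$ *violates* a line if its three values on that line have nonzero sum. For a set $\mathcal T$ of lines, $\partial\mathcal T$ is the set of points covered an odd number of times.

**Lemma 1.** *There are constants $D,\Delta_0,\beta>0$, depending only on $Q$, such that for all large $n$ some set $\mathcal L$ of $3Dn$ lines has the following properties.*

1. *Each point lies on at least one and at most $\Delta_0$ lines of $\mathcal L$.*
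2. *If $X\subset S$ and $|X|\le n/100$, at least $|X|$ lines of $\mathcal L$ meet $X$ in exactly one point.*
3. *A map that differs from every codeword at more than $n/200$ points violates at least $n$ lines of $\mathcal L$.*
4. *If $\mathcal T\subset\mathcal L$ and $|\mathcal T|\le\beta n$, then $|\partial\mathcal T|\ge|\mathcal T|/5$.*

*Proof.* Put $\rho=1/(1800d)$, $D=\lceil8d/\rho^2\rceil$, $D_1=\lceil36D/\rho\rceil$ and $\Delta_0=D+D_1$. Visit every point $D$ times, in a fixed order. At a visit to $u$, add a line chosen uniformly among the unused lines through $u$ whose two other points currently lie on fewer than $D_1$ chosen lines.

No degree ever exceeds $\Delta_0$, and at most $9Dn/D_1\le\rho n/4$ points reach degree $D_1$. For large $n$, at most $\rho n/2$ lines through $u$ are therefore excluded. The process can be completed, and property 1 holds. Conditionally on the past, each line through $u$ is chosen with probability at most $2/n$. A given fraction $f$ of these lines is hit with probability at least $f-\rho/2$. We show that each remaining property fails with probability $o(1)$.

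*Property 2.* Let $|X|=s\le n/100$. A visit to a point of $X$ picks a line with a second point in $X$ with conditional probability at most $2s/n$. The probability that at least half of the $Ds$ visits do so is at most $2^{Ds}(2s/n)^{Ds/2}\le(8s/n)^{3s}$. There are at most $(3en/s)^s$ sets $X$, and

$$\sum_{1\le s\le n/100}\big(1536\,e\,s^2/n^2\big)^s=o(1),$$

since each term tends to zero and is at most $2^{-s}$. Outside this event, more than $Ds/2\ge s$ lines meet each $X$ exactly once.

*Property 3.* Suppose first that $x$ violates at most $\rho n^2$ of all lines. Write one binary coordinate of $x$ as three functions $F_1,F_2,F_3:\mathbb F_2^r\to\{\pm1\}$, one per coset. Let $\theta$ be the largest value of the product $\hat F_1\hat F_2\hat F_3$ of their Fourier coefficients. As in [13],

$$1-2\rho\le\sum_\chi\hat F_1\hat F_2\hat F_3\le\theta^{1/3}\sum_\chi\big|\hat F_1\hat F_2\hat F_3\big|^{2/3}\le\theta^{1/3}.$$

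The last step uses the arithmetic–geometric mean inequality and Parseval's identity.

So for some character $\chi$, all three coefficients have modulus at least $1-6\rho$, and their signs $s_1,s_2,s_3$ have product $+1$. The functions $s_j\chi$ form the restriction to $S$ of a character of $V$, and they differ from the $F_j$ at no more than $9\rho n$ points in total. Treating all $d$ coordinates, $x$ is within $9d\rho n=n/200$ points of a codeword.

A map as in property 3 therefore violates more than $\rho n^2$ lines. Over the $3Dn$ visits, the conditional probabilities of picking a violated line add up to at least $3Dn\rho/2$. By the Azuma–Hoeffding inequality, at least $3Dn\rho/4\ge n$ violated lines are picked, except with probability $e^{-3Dn\rho^2/8}\le e^{-3dn}$. There are only $2^{3dn}$ maps.

*Property 4.* Call a set of $t$ lines *dense* if it covers $s<8t/5$ points. A set that is not dense covers at least $2s-3t\ge t/5$ points exactly once. It thus suffices to exclude minimal dense sets with $t\le\beta n$.

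Such a set has $t\ge3$. Its nonempty proper subsets have nonempty boundary, so its incidence vectors have rank at least $t-1$ over $\mathbb F_2$. Number its lines and points. There are at most $s^{3t}$ ways to specify which point of each coset lies on each line. Each specification has at most $n^{s-t+1}$ realizations in $S$, by the rank bound. Any $t$ given lines are all chosen with probability at most $(6D/n)^t$, since each can be picked at only $3D$ visits. The expected number of minimal dense sets with parameters $t,s$ is therefore at most

$$\frac{s^{3t}}{s!\,t!}\,n^{s-t+1}\Big(\frac{6D}{n}\Big)^t\le n\,(1000D)^t\Big(\frac tn\Big)^{2t-s}.$$

Here we used $j!\ge(j/e)^j$, $s\le2t$ and $6(2e)^3<1000$. Summing over the at most $2^t$ values of $s$ gives at most $n[2000D(t/n)^{2/5}]^t$. Choose $\beta$ with $2000D\beta^{2/5}=1/2$. The sum over $3\le t\le\beta n$ is then at most

$$\sum_{t\ge3}n\,(2000D)^3(t/n)^{6/5}\,2^{3-t}=O(n^{-1/5}).\qquad∎$$

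Fix such a set $\mathcal L$. From now on, lines are members of $\mathcal L$. Two points are *adjacent* if they share a line, and distances refer to this graph, whose degrees are at most $2\Delta_0$.

### B. The Ising model

Let $M\ge2$ be a constant, to be fixed in Section V B. Take $\ell=\lfloor n/(8M)\rfloor$ distinct nonzero vectors $w\in V_0$. For each of them choose $M$ pairs $\{u,u+w\}\subset S_1$. We call these pairs *probe blocks*, and the $M$ pairs with the same $w$ a *bundle*.

We require all probe blocks to be disjoint, and distinct blocks of one bundle to be at distance greater than 20. A greedy choice works. Each $w$ offers $n/2$ disjoint candidates, at most $n/4$ points are already used, and the distance condition excludes a bounded number of points.

A *block* $U$ is a single point, a line, or a probe block. A *state* of $U$ is a map $a:U\to A$, required to have zero sum if $U$ is a line. There is one Ising spin $\sigma_{U,a}$ for each block and state, so

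$$N=3nQ+(3Dn+M\ell)Q^2\le7DQ^2n . \tag{3}$$

The spins of the points and lines form the backbone. For each line put

$$E_L=\Big(\sum_a\sigma_{L,a}-1\Big)^2+\sum_{u\in L}\sum_{b\in A}\Big(\sigma_{u,b}-\sum_{a:\,a(u)=b}\sigma_{L,a}\Big)^2 .$$

A point $u$ *displays* $b$ if $\sigma_{u,b}$ is its only spin equal to 1. The energy $E_L$ is a nonnegative integer. If it vanishes, the three points of $L$ display values with sum zero.

For a probe block $P=\{u,v\}$ and a state $a$, put

$$[a]=a(u)+a(v),\qquad f_{P,a}=\exp\big[-g\,(2-\sigma_{u,a(u)}-\sigma_{v,a(v)})\big].$$

Write $P\sim P'$ for distinct blocks of one bundle. The logarithm of the weight of a configuration is

$$-K\sum_LE_L+\sum_{P,a}\sigma_{P,a}\log(\lambda f_{P,a})-\sum_{\{P,P'\}:\,P\sim P'}W_{PP'}\sum_{[a]=[b]}\sigma_{P,a}\,\sigma_{P',b}, \tag{4}$$

with

$$\eta=\frac1{12Q^3},\qquad g=\log\frac1\eta,\qquad\lambda=\frac1{2MQ^2}.$$

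Expression (4) is quadratic in the spins, so it defines an Ising model. The parameters $K\ge1$ and $W_{PP'}\ge0$ are chosen below. The links in the last sum are called *hidden*.

For every codeword $z$ and invertible linear map $\Phi$ of $A$, the permutation of spins

$$(U,a)\longmapsto(U,\ \Phi\circ a+z|_U) \tag{5}$$

preserves (4), and hence the data. For the last sum, note that $[\Phi\circ a+z|_P]=\Phi[a]+z(w)$ throughout the bundle of $w$.

### C. The backbone orders whatever the hidden couplings

Call a point *wrong for $z$* if it does not display $z(u)$.

**Lemma 2.** *There is a $K\ge1$, depending on $Q$ but not on $M$, with the following property for all large $n$ and all $W_{PP'}\ge0$. Any four given points display the values of a common codeword with probability at least $1-\eta$.*

*Proof.* Given the backbone, the bundles are independent. The partition function $Z_w$ of a bundle obeys

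$$1\le Z_w\le(1+\lambda)^{MQ^2}<2 . \tag{6}$$

The marginal weight of the backbone is $e^{-KE}\prod_wZ_w$, where $E=\sum_LE_L$. The total weight is at least 1, since a codeword gives a configuration with $E=0$.

Let $\Omega_z$ be the event that at most $n/100$ points are wrong for $z$. These events are disjoint, because distinct codewords differ at $n$ points or more.

Consider a configuration outside all the $\Omega_z$. If more than $n/200$ points display no value, then $E\ge n/600$ by property 1. Otherwise, complete the displayed values arbitrarily to a map on $S$. Property 3 applies to this map and gives $E\ge n$. The probability of being outside all the $\Omega_z$ is thus at most

$$2^{3n(Q+DQ^2)+n}\,e^{-Kn/600},$$

which tends to zero if $K$ is large in terms of $Q$.

Within $\Omega_z$ we use a Peierls argument. Suppose that $u$ is wrong, and let $X$ be its connected component among the wrong points, with $|X|=s$. Reset the points of $X$, and all lines meeting $X$, so that in each of these blocks only the spin prescribed by $z$ equals 1. The new configuration is still in $\Omega_z$.

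After the reset, every line meeting $X$ has zero energy, and the other energies are unchanged. Before it, a line meeting $X$ exactly once had exactly one wrong point, so its energy was at least 1. By property 2, $E$ decreases by at least $s$.

Probe blocks are disjoint, so at most $s$ factors $Z_w$ change. By (6), the weight is multiplied by at least $(e^K/2)^s$. For fixed $X$, the reset is at most $2^{s(Q+\Delta_0Q^2)}$-to-one. At most $(2e\Delta_0)^s$ connected sets of size $s$ contain $u$. Therefore

$$\Pr(u\text{ is wrong for }z\mid\Omega_z)\le\sum_{s\ge1}\big(4e\Delta_0\,2^{Q+\Delta_0Q^2}e^{-K}\big)^s\le\frac\eta5$$

for $K$ large in terms of $Q$. The failure probability for four points is at most $4\eta/5+o(1)$. ∎

### D. Exact cancellation of the indirect correlations

**Lemma 3.** *One can choose all $W_{PP'}\in[1,4g+1]$ so that, for every $P\sim P'$, the frequency $\langle\sigma_{P,a}\sigma_{P',b}\rangle$ does not depend on $a$ and $b$.*

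*Proof.* Write $P=\{u,u+w\}$ and $P'=\{u',u'+w\}$. The vectors $u,u',w$ are linearly independent. Translations by codewords thus act transitively on the pairs $(a,b)$ with a given value of $[a]+[b]$, and the maps $\Phi$ permute its nonzero values transitively. By (5), the frequency takes one value $p^=_{PP'}$ when $[a]=[b]$ and one value $p^{\ne}_{PP'}$ otherwise.

Given the backbone, the probability that both spins equal 1 is

$$\lambda^2f_{P,a}\,f_{P',b}\;e^{-W_{PP'}\delta_{[a],[b]}}\;\frac{Z'}{Z_w},$$

where $Z'$ is the partition function of the other spins of the bundle in the presence of these two. Hidden couplings are repulsive, so $1\le Z'\le Z_w$. By (6), the ratio lies in $[1/2,1]$. Also $e^{-2g}\le f_{P,a}\le1$. The following bounds hold for all nonnegative values of the other hidden parameters.

If $W_{PP'}=4g+1$, then

$$p^=_{PP'}\le\lambda^2e^{-4g-1}<\tfrac12\lambda^2e^{-4g}\le p^{\ne}_{PP'} .$$

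If $W_{PP'}=1$, apply Lemma 2 to $P\cup P'$. On the event described there, one of the $Q^3$ pairs with $[a]=[b]$ has $f_{P,a}f_{P',b}=1$. Every pair with $[a]\ne[b]$ has $f_{P,a}f_{P',b}\le e^{-g}=\eta$. Hence

$$p^=_{PP'}\ge\frac{\lambda^2(1-\eta)}{2e\,Q^3}>\frac{\lambda^2}{6Q^3}=2\eta\lambda^2\ge p^{\ne}_{PP'} .$$

Consider the continuous map $W\mapsto(p^=_{PP'}-p^{\ne}_{PP'})_{P\sim P'}$ on the box with sides $[1,4g+1]$. Each component has opposite signs on the corresponding pair of opposite faces. By the Poincaré–Miranda theorem [20], any such map has a zero. ∎

We fix these values of $W$. Between two blocks of a bundle, the $Q^3$ coupled pairs of spins and the $Q^4-Q^3$ uncoupled pairs now have the same frequency.

## V. Analysis of schemes of large but subextensive order

It remains to show that the rest of the correlation matrix does not help to separate these pairs. We do so for all $2\le k\le\beta n/30$. By (3), this includes all $k\le\kappa N$ with $\kappa=\beta/(210DQ^2)$.

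### A. Local shifts act as symmetries

For $X\subset S$ with $|X|\le\beta n/10$, define

$$\mathcal R(X)=\{\partial\mathcal T:\ \mathcal T\subset\mathcal L,\ |\mathcal T|\le\beta n/2,\ \partial\mathcal T\subset X\}.$$

We identify subsets of $X$ with vectors in $\mathbb F_2^X$. Then $\mathcal R(X)$ is a subspace. Indeed, the symmetric difference of two admissible sets $\mathcal T$ has at most $\beta n$ lines and has its boundary in $X$. By property 4, it has at most $5|X|\le\beta n/2$ lines.

A *shift* on $X$ is a map $\xi:X\to A$ whose sum over each member of $\mathcal R(X)$ is zero. Shifts have three basic properties.

- **Restriction.** A shift on $X$ restricts to a shift on each subset of $X$.
- **Extension.** If $X\subset X'$ and $|X'|\le\beta n/10$, every shift on $X$ extends to $X'$. To see this, view $\xi$ as a linear map $\mathbb F_2^X\to A$. It vanishes on $\mathcal R(X)=\mathcal R(X')\cap\mathbb F_2^X$, so it extends linearly to $\mathbb F_2^{X'}$ with value zero on $\mathcal R(X')$.
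- **Action.** A shift permutes the spins of each block $U\subset X$ through $\xi\cdot(U,a)=(U,a+\xi|_U)$. This is well defined for a line $L\subset X$ because $L\in\mathcal R(X)$.

**Lemma 4.** *Let $T\in\mathcal A_k$, and let $\xi$ be a shift on the union of the blocks of the spins $i_1,\dots,i_k$. Then*

$$T(\xi\cdot i_1,\dots,\xi\cdot i_k)=T(i_1,\dots,i_k).$$

*Proof.* A union of $k$ blocks has at most $3k\le\beta n/10$ points. We argue by induction on the construction of $T$. The claim is clear for $\delta_{i_1i_2}$.

Consider $p_{i_1i_2}$, and let $U,U'$ be the two blocks. If $U\sim U'$, the claim is Lemma 3.

Otherwise, note that the linear span of a point or a line $U$ is $U\cup\{0\}$. The span of a probe block is $U\cup\{0,w\}$, with $w\notin S$. In each case $\xi|_U$ extends to a linear map on the span. Either $U=U'$, or the two spans intersect in $(U\cap U')\cup\{0\}$. The two linear maps thus agree on the intersection, and extend to a codeword $z$. On $U$ and $U'$ the shift coincides with the true symmetry (5), so it preserves $p_{i_1i_2}$.

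Operation (a) preserves the claim by restriction, and (b) preserves it trivially. For (c), restrict $\xi$ to the union $X$ of the blocks of $i_1,\dots,i_{k-1}$. For each block $U$ separately, extend it to a shift $\xi_U$ on $X\cup U$. Since $\xi_U$ permutes the spins $j$ of $U$,

$$\sum_{j\text{ in }U}T(i_1,\dots,i_{k-1},j)=\sum_{j\text{ in }U}T(\xi\cdot i_1,\dots,\xi\cdot i_{k-1},\xi_U\cdot j)=\sum_{j\text{ in }U}T(\xi\cdot i_1,\dots,\xi\cdot i_{k-1},j).$$

Summing over $U$ completes the induction. ∎

**Lemma 5.** *If $P\sim P'$, every matrix of order $k$ is constant on the $Q^4$ entries $\big((P,a),(P',b)\big)$.*

*Proof.* We show that $\mathcal R(P\cup P')$ is zero. Every map $P\cup P'\to A$ is then a shift, and Lemma 4 gives the claim.

Suppose that $\mathcal T$ is nonempty, $|\mathcal T|\le\beta n/2$ and $\partial\mathcal T\subset P\cup P'$. Property 4 gives $|\mathcal T|\le20$. Let $\mathcal T'$ be a connected component of $\mathcal T$, where lines are joined when they share a point. Its boundary is contained in $\partial\mathcal T$, and is nonempty by property 4.

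The points of $\partial\mathcal T'$ are distinct nonzero vectors. They add up to zero because each line does, so there are at least three of them. Hence $\partial\mathcal T'$ meets both $P$ and $P'$. These blocks are then within distance 20, contrary to their choice. ∎

### B. Proof of the theorem

Backbone couplings are integer multiples of $K\ge1$, and the couplings between probes and points equal $g>1$. Hidden couplings lie in $[-4g-1,-1]$. Thus $|J_{ij}|\ge1$ on every link. Degrees, fields and couplings are bounded in terms of $Q$ and $M$, by property 1 and the disjointness of the probe blocks.

There are $2Q^2M\ell\le Q^2n/4$ links between probes and points, and $K$ and $g$ do not depend on $M$. The sum of $J_{ij}^2$ over the links that are not hidden is therefore at most $Cn$, where $C$ depends on $Q$ only. Their number is also at most $Cn$.

For large $n$ the number of hidden links is

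$$n_{\rm hid}=Q^3\,\ell\binom M2\ge\frac{Q^3(M-1)}{32}\,n .$$

Fix $M$ so large that $Cn\le\varepsilon\,n_{\rm hid}/2$.

Let $J^{\rm inf}$ have order $k$. By Lemma 5, the $Q^4$ pairs between two blocks $P\sim P'$ are tied, so they are equally likely to be selected. Only a fraction $1/Q$ of them are links. On average, at most $n_{\rm NZ}/Q$ hidden links are thus selected, and

$$R\le\frac1Q+\frac{Cn}{n_{\rm NZ}}\le\varepsilon .$$

If $y$ is the common inferred value between $P$ and $P'$, the squared error on these pairs is

$$Q^3(y+W_{PP'})^2+(Q^4-Q^3)\,y^2\ \ge\ \Big(1-\frac1Q\Big)Q^3W_{PP'}^2 .$$

Hidden links carry at least a fraction $1-\varepsilon/2$ of $\sum_{i<j}J_{ij}^2$. Summing over $P\sim P'$ gives the second bound in (1), since $(1-\varepsilon/2)^2\ge1-\varepsilon$. ∎

### C. Case of the Potts model

For any $q\ge2$, keep the value 1 of each spin as symbol 1, and split the value 0 uniformly and independently into $q-1$ symbols. The result is a Potts model on the same graph. Its couplings in the zero-sum gauge are

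$$J_{ij}(a,b)=J_{ij}\Big(\delta_{a1}-\frac1q\Big)\Big(\delta_{b1}-\frac1q\Big).$$

Define order as before, starting from the $q^2$ frequency matrices $p_{ij}(a,b)$. Each of them has order 2 in the Ising data. Lemma 5 therefore applies to every inferred component $J^{\rm inf}_{ij}(a,b)$, and the calculation of Section V B is unchanged. Both bounds in (1) hold with Frobenius norms in place of absolute values.

## VI. Conclusion

Link-dependent regularization cannot turn MF into a method that works on all sparse networks, unless computing the regularization strengths involves a number of site indices proportional to $N$. On the models constructed here, no scheme of order up to $\kappa N$ reduces the squared error of the trivial answer by more than a fraction $\varepsilon$. Order $N$ gives the exact couplings. The obstacle is not a lack of information, since the frequencies determine the model and $O(\log N)$ full configurations suffice to learn its graph efficiently [8].

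The result is a worst-case statement, and is compatible with the gains observed in [3] on chains and random graphs. Our networks have large constant degrees, couplings of both signs, an ordered backbone, and probes with small frequencies that do not vanish as $N$ grows. The theorem also assumes exact data. The bound on the squared error carries over to the limit of deep sampling for schemes that are continuous at those data, but we make no claim about procedures that use noise or arbitrary choices to break symmetries.

It would be interesting to know whether a similar barrier exists for ferromagnets or for finite-dimensional lattices. The first case would exclude the repulsive couplings that cancel the indirect correlations, and the second the expansion that hides the parities.

## References

[1] E. Schneidman, M. J. Berry, R. Segev and W. Bialek, Nature **440**, 1007 (2006).

[2] F. Morcos *et al.*, Proc. Natl. Acad. Sci. USA **108**, E1293 (2011).

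[3] J. P. Barton, S. Cocco, E. De Leonardis and R. Monasson, *Large pseudo-counts and $L_2$-norm penalties are necessary for the mean-field inference of Ising and Potts models*, arXiv:1405.0233.

[4] J. Bento and A. Montanari, *Which graphical models are difficult to learn?*, arXiv:0910.5761.

[5] A. Montanari, *Computational implications of reducing data to sufficient statistics*, arXiv:1409.3821.

[6] G. Bresler, D. Gamarnik and D. Shah, *Hardness of parameter estimation in graphical models*, arXiv:1409.3836.

[7] G. Bresler, D. Gamarnik and D. Shah, *Structure learning of antiferromagnetic Ising models*, arXiv:1412.1443.

[8] G. Bresler, Proc. STOC (2015); M. Vuffray, S. Misra, A. Y. Lokhov and M. Chertkov, arXiv:1605.07252; A. Klivans and R. Meka, Proc. FOCS (2017).

[9] A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov and S. Misra, *Computationally sufficient statistics for Ising models*, arXiv:2602.12449.

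[10] J.-Y. Cai, M. Fürer and N. Immerman, Combinatorica **12**, 389 (1992).

[11] A. Atserias and A. Dawar, J. Logic Comput. **29**, 1185 (2019).

[12] E. Ben-Sasson and A. Wigderson, J. ACM **48**, 149 (2001); D. Grigoriev, Theor. Comput. Sci. **259**, 613 (2001); G. Schoenebeck, Proc. FOCS (2008).

[13] M. Blum, M. Luby and R. Rubinfeld, J. Comput. Syst. Sci. **47**, 549 (1993); M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan, IEEE Trans. Inf. Theory **42**, 1781 (1996).

[14] O. Goldreich and M. Sudan, J. ACM **53**, 558 (2006).

[15] M. Sipser and D. A. Spielman, IEEE Trans. Inf. Theory **42**, 1710 (1996); B. Placke, G. M. Sommers, N. P. Breuckmann, T. Rakovszky and V. Khemani, arXiv:2507.13342.

[16] F. Ricci-Tersenghi, J. Stat. Mech. P08015 (2012).

[17] V. Sessak and R. Monasson, J. Phys. A **42**, 055001 (2009).

[18] S. Cocco and R. Monasson, Phys. Rev. Lett. **106**, 090601 (2011).

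[19] M. J. Wainwright and M. I. Jordan, Found. Trends Mach. Learn. **1**, 1 (2008), Chapter 3.

[20] W. Kulpa, Amer. Math. Monthly **104**, 545 (1997).
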